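# Tight oracle complexity of saddle point problems with an infimal convolution of many terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance-reduced primal-dual splitting handles an infimal convolution of $n$ strongly convex functions by sampling gradients of their conjugates. We determine the cost when only values and subgradients of the functions themselves are available. Each function is a fixed quadratic plus a Lipschitz convex function, with condition number at most $\rho\in[64,+\infty]$. The other data are known, the dimension is unrestricted, and accuracy is measured by the expected dual objective error $\varepsilon$. Assuming that the normalized error is below a numerical constant, and that the strong convexity parameter of the known dual term does not exceed the smoothness constant of the conjugates, we find the randomized oracle complexity up to universal constants. For smooth terms and small $\varepsilon$, it has order $n\sqrt\rho\log(1/\varepsilon)$, so sampling gains nothing. For nonsmooth terms, a well-conditioned dual and small $\varepsilon$, it has order $\varepsilon^{-1}\log^2(2+n)$. The same construction shows that a squared logarithm is necessary in the cost of nearly unbiased estimators of a proximal point.

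**Keywords:** Infimal convolution, Oracle complexity, Lower bound, Variance reduction, Multilevel Monte Carlo, Duality.

**Mathematics Subject Classifications (2020)**: 49M29, 65Y20, 68Q17, 90C25.

## 1 Introduction

We study the number of first-order evaluations of the functions $\ell_j$ needed to solve the following problem.

**Problem 1.1** Let $\mathcal H,\mathcal G$ be separable real Hilbert spaces and let $L\colon\mathcal H\to\mathcal G$ be bounded and linear. Take $f\in\Gamma_0(\mathcal H)$, $g\in\Gamma_0(\mathcal G)$ and a differentiable convex function $h\colon\mathcal H\to\mathbb R$. Fix $\nu,B>0$, $\theta\in[0,\nu]$ and $\rho\in[64,+\infty]$. For $1\le j\le n$, let $\varphi_j\colon\mathcal G\to\mathbb R$ be convex and $B$-Lipschitz. If $\rho<+\infty$, suppose also that $\varphi_j$ has a $(\rho-1)/\nu$-Lipschitz gradient. Set

$$\ell_j=\varphi_j+\frac{\|\cdot\|^2}{2\nu},\qquad \ell^\star=\frac1n\sum_{j=1}^n\ell_j^\star,\qquad \psi=g^\star+(f+h)^\star\circ(-L^\star),$$

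and suppose that $\psi$ is proper and $\theta$-strongly convex. The primal objective is $h+f+(\ell\,\square\,g)\circ L$, and the associated saddle function is

$$K(x,v)=h(x)+f(x)+\langle Lx\mid v\rangle-g^\star(v)-\ell^\star(v).$$

The task is to solve the dual problem

$$\underset{v\in\mathcal G}{\text{minimize}}\;\;D(v):=\psi(v)+\ell^\star(v).\tag{1.1}$$

The function $\ell$ is a rescaled infimal convolution: $\ell(y)$ is the least value of $\frac1n\sum_j\ell_j(y_j)$ subject to $\frac1n\sum_jy_j=y$. It is thus the optimal cost of allocating a resource among $n$ agents.

**Prior and related work**: Splitting methods for infimal convolutions commonly access $\ell$ through $\nabla\ell^\star$ [6]. Vũ and Papadimitriou [14] let $\ell^\star$ be a finite sum and sample its terms. Under strong convexity, their loopless method has a reported cost of $\mathcal O((n+\nu/\theta)\log(1/\varepsilon))$ component gradients. One evaluation of $\nabla\ell_j^\star$, however, is an exact minimization of $\ell_j-\langle v\mid\cdot\rangle$. We ask how much of this guarantee can be retained when the oracle is attached to the given functions $\ell_j$. Three lines of work are closest.

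(i) An arithmetic mean of $n$ functions with condition number $\rho$ can be minimized with $\mathcal O((n+\sqrt{n\rho})\log(1/\varepsilon))$ gradients [1]. Randomized lower bounds for such sums are given in [15]. Finite-sum minimax problems are treated in [11], and bilinearly coupled problems in [12]. These results count calls to the summands of the objective, which in (1.1) would be the conjugates.

(ii) For smooth allocation problems, Yarmoshik et al. [17] prove that order $\sqrt\rho\log(1/\varepsilon)$ gradient rounds are necessary and sufficient in a linear span model. Every agent is queried in each round, so this does not decide whether sampling agents reduces the number of individual calls.

(iii) Asi et al. [2, Theorem 1] estimate the minimizer of one nonsmooth $\ell_j$ with bias $\varepsilon_1$ and mean square error $\varepsilon_2^2$, where $\varepsilon_1\le\varepsilon_2\le\nu B/2$. Their multilevel estimator uses $\mathcal O((\nu B/\varepsilon_2)^2\log^2(\nu B/\varepsilon_1))$ subgradients in expectation. The lower bound sketched in [2, Appendix A.4] concerns the distance to the minimizer and contains no logarithm.

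**Contribution**: For a target error $\varepsilon$ in (1.1), put

$$T=\frac{\nu B^2}{\varepsilon},\qquad \kappa=\min\Big\{n,\frac\nu\theta,\rho,T\Big\},\qquad s=\max\Big\{1,\frac{\kappa T}{n}\Big\},$$

and

$$\mathcal C=\begin{cases}\kappa T\,\log^2\Big(2+\dfrac{\min\{T,\sqrt\rho\}}{s}\Big)&\text{if } s\le\sqrt\rho,\\[3mm] n\sqrt\rho\,\log\Big(2+\dfrac{s}{\sqrt\rho}\Big)&\text{if } s>\sqrt\rho.\end{cases}\tag{1.2}$$

We count only calls to the $\ell_j$, allow any dimension, and assume that $T$ exceeds a numerical constant.

(i) We give algorithms that reach expected error $\varepsilon$ with $\mathcal O(\mathcal C)$ calls in expectation.

(ii) We prove that every randomized algorithm needs $\Omega(\mathcal C)$ calls, with no span assumption (Theorem 4.7). In particular, the additive dependence on $n$ and the conditioning in [14] does not extend to this oracle.

(iii) For $\varepsilon_1\le\varepsilon_2\le\nu B/768$, we prove that every estimator with the guarantees of [2] needs $\Omega((\nu B/\varepsilon_2)^2\log^2(2+\varepsilon_2/\varepsilon_1))$ calls. This matches their bound when $\varepsilon_1\le\varepsilon_2^2/(\nu B)$.

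**Structure**: Section 2 fixes the oracle model and collects auxiliary estimates. Section 3 gives the algorithms and their convergence. Section 4 counts their calls and proves the matching lower bound. Section 5 concludes.

## 2 Preliminaries

**Notations.** We follow [3] for convex analysis. Thus $\Gamma_0$ is the class of proper lower semicontinuous convex functions, $\star$ denotes conjugates and adjoints, and $\square$ denotes infimal convolution. All constants in $\mathcal O$, $\Omega$ and $\asymp$ are universal. We write $H_r=\sum_{m=1}^r1/m$, and use $1/\infty=0$ and $\nu/0=+\infty$. For $t\ge1$, define

$$c(t)=\begin{cases}t&\text{if }t\le\sqrt\rho,\\ \sqrt\rho\,\big(1+\log(t/\sqrt\rho)\big)&\text{otherwise.}\end{cases}$$

This function is increasing and satisfies $c(t)\le t$. Finally, $\Delta=D-\inf D$ and $P_j=\nabla\ell_j^\star$.

**Assumptions.** Throughout, $T\ge T_*:=3\cdot10^6$. Neither this constant nor the constant $64$ in Problem 1.1 has been optimized.

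**Definition 2.1** *A call at $(j,y)$ returns $\ell_j(y)$ and an element of $\partial\ell_j(y)$. An algorithm knows all data of Problem 1.1 except the $\varphi_j$. It chooses its calls, its stopping time and its output $\hat v$ as measurable functions of earlier answers and a random seed. The complexity $\mathcal N$ is the infimum of the numbers $N$ with the following property. For every choice of the spaces and known data, some algorithm achieves $\mathsf E[\Delta(\hat v)]\le\varepsilon$ with at most $N$ expected calls, for all admissible $(\varphi_j)$ and all subgradient selections.*

Substitute $y=\nu By'$ and $v=Bv'$, and divide function values by $\nu B^2$. This shows that $\mathcal N$ depends only on $(n,\theta/\nu,\rho,T)$. **Until the end of Section 4.1 we take $\nu=B=1$**, so that $\varepsilon=1/T$ and $P_j=\operatorname{prox}_{\varphi_j}$.

The error of $y$ as an approximation of $P_jv$ is measured by

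$$E_j(v,y)=\ell_j(y)+\ell_j^\star(v)-\langle v\mid y\rangle.$$

Strong convexity and the Fenchel–Young inequality give, for every $v'\in\mathcal G$,

$$\|y-P_jv\|^2\le2E_j(v,y),\qquad \ell_j^\star(v)-\ell_j^\star(v')\le\langle y\mid v-v'\rangle+E_j(v,y).\tag{2.1}$$

**Lemma 2.2** *The function $D$ has a minimizer $v^\dagger$. With $w_0=\operatorname{prox}_\psi(0)$, the following hold for all $v\in\mathcal G$.*

(i) *$\Delta(w_0)\le1/2$, and $\|w_0-P_jv^\dagger\|\le3$ for every $j$.*

(ii) *$\frac1n\sum_j\|P_jv-P_jv^\dagger\|^2\le2\Delta(v)$.*

(iii) *If $\kappa<n$, then $\|v-v^\dagger\|^2\le16\kappa\,(\Delta(v)+1/T)$.*

*Proof.* The function $\|\cdot\|^2/2-\ell^\star$ is the mean of the Moreau envelopes of the $\varphi_j$, so it is $1$-Lipschitz. Since $w_0$ minimizes $\psi+\|\cdot\|^2/2$, we have

$$D(v)-D(w_0)\ge r^2/2-r\ge r^2/4-1,\qquad r=\|v-w_0\|.\tag{2.2}$$

Hence $D$ is coercive, $v^\dagger$ exists, $\|v^\dagger-w_0\|\le2$ and $\Delta(w_0)\le1/2$. As $\|P_jv-v\|\le1$, this proves (i).

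Each $\ell_j^\star$ is convex with a $1$-Lipschitz gradient. Therefore

$$\frac1{2n}\sum_j\|P_jv-P_jv^\dagger\|^2\le\ell^\star(v)-\ell^\star(v^\dagger)-\langle\nabla\ell^\star(v^\dagger)\mid v-v^\dagger\rangle.$$

The right side is at most $\Delta(v)$ because $-\nabla\ell^\star(v^\dagger)\in\partial\psi(v^\dagger)$. This proves (ii).

The function $D$ is $(\theta+1/\rho)$-strongly convex, which gives (iii) when $\kappa\in\{1/\theta,\rho\}$. When $\kappa=T$, use (2.2) to get $\|v-v^\dagger\|^2\le2r^2+8\le8\Delta(v)+16$. □

The next lemma records standard properties of accelerated methods. Part (i) uses Nesterov's technique of lower models [13]. We include its proof because we need the model as well as the point.

**Lemma 2.3** *On a Hilbert space, let $\varphi$ be convex and $1$-Lipschitz, with a $\rho$-Lipschitz gradient if $\rho<+\infty$. Let $R\in\Gamma_0$ be known and $1$-strongly convex. Let $y^*$ minimize $F=\varphi+R$, and let $t\ge1$.*

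(i) *With $\mathcal O(c(t))$ calls to $\varphi$, one can compute a point $y$ and a convex combination $m$ of linearizations of $\varphi$ such that $F(y)-\min(m+R)\le1/t$. In particular, $F(y)-F(y^*)\le1/t$.*

(ii) *If $\rho<+\infty$ and $y^\circ$ is given, then $\mathcal O(c(t\sqrt\rho))$ calls yield $y$ with $F(y)-F(y^*)\le\|y^\circ-y^*\|^2/t$.*

*Proof.* (i) Let $m_0$ be the linearization of $\varphi$ at $\operatorname{argmin}R$, and put $y_0=z_0=\operatorname{argmin}(m_0+R)$. Given $a=a_k\in\,]0,1/2]$, let $\lambda_k$ be the linearization at $(1-a)y_k+az_k$, and set

$$m_{k+1}=(1-a)m_k+a\lambda_k,\qquad z_{k+1}=\operatorname{argmin}(m_{k+1}+R),\qquad y_{k+1}=(1-a)y_k+az_{k+1}.$$

Write $e_k=F(y_k)-\min(m_k+R)$. Since $\|z_0-\operatorname{argmin}R\|\le1$, we have $e_0\le2$. With $r=\|z_{k+1}-z_k\|$, strong convexity gives

$$\begin{aligned}\min(m_{k+1}+R)&\ge(1-a)\big(F(y_k)-e_k+r^2/2\big)+a(\lambda_k+R)(z_{k+1})\\&\ge(\lambda_k+R)(y_{k+1})-(1-a)e_k+r^2/4.\end{aligned}$$

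Moreover, $(\varphi-\lambda_k)(y_{k+1})\le\min\{2ar,\rho a^2r^2/2\}$, where the second bound is omitted if $\rho=+\infty$. It follows that $e_{k+1}\le(1-a)e_k+4a^2$, and that $e_{k+1}\le(1-a)e_k$ if $a\le(2\rho)^{-1/2}$.

The choice $a_k=2/(k+4)$ gives $e_k\le16/(k+3)$ by induction. If $t>\sqrt\rho$, switch to $a_k=(2\rho)^{-1/2}$ after $\lceil16\sqrt\rho\rceil$ steps.

(ii) After $k$ steps from $y^\circ$, FISTA has error at most $2\rho\|y^\circ-y^*\|^2/(k+1)^2$; see [4, Theorem 4.4], whose proof is valid in Hilbert spaces. For $k=\lceil3\sqrt\rho\rceil$, the error is at most $\|y^\circ-y^*\|^2/4$, so the squared distance to $y^*$ is at least halved. Perform $1+\lceil\log_2t\rceil$ such runs in succession. □

## 3 Algorithm and convergence properties

### 3.1 Algorithm

The following method is used when $\kappa<n$. It stores a coarse approximation of every $P_jv^\dagger$. Each inner step corrects one of them to a random level of accuracy.

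**Algorithm 3.1** Let $I=\lceil\log_2T\rceil$. For $0\le i\le I$, put

$$T_i=2^{i-I}T,\qquad s_i=\max\{1,\kappa T_i/n\},\qquad\bar s_i=\min\{s_i,\sqrt\rho\}.$$

Start from $w_0=\operatorname{prox}_\psi(0)$ and the table $y_1=\dots=y_n=w_0$. Perform the following for $i=1,\dots,I$.

▷ Step 1. Put $\Lambda=\lceil\log_2(256T_i/s_i)\rceil$ and $c_l=c(2^l\bar s_i)$, and set

$$A=\sum_{l=0}^\Lambda(2^{-l}c_l)^{1/2},\qquad Z=\sum_{l=0}^\Lambda(2^lc_l)^{-1/2},\qquad p_l=\frac{(2^lc_l)^{-1/2}}Z,$$

$$\eta=\frac{s_i}{26\cdot256\,AZ\,T_i},\qquad S=\lceil48\kappa/\eta\rceil.$$

For $l\ge0$, let $Y_{j,l}(v)$ denote a point, computed on demand, such that

$$E_j(v,Y_{j,l}(v))\le2^{-l}V_j(v),\qquad V_j(v):=1/s_i+\|y_j-P_jv\|^2.\tag{3.1}$$

It is obtained from Lemma 2.3(i) if $s_i\le\sqrt\rho$, and otherwise from Lemma 2.3(ii) with $y^\circ=y_j$. Either way it costs $\mathcal O(c_l)$ calls. Put $Y_{j,-1}(v)=y_j$.

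▷ Step 2. Set $v_0=w_{i-1}$. For $k=0,\dots,S-1$, independently draw a uniform index $j$ and a level $l$ with law $(p_l)$, and compute

$$d_k=\frac1n\sum_{j'=1}^ny_{j'}+\frac{Y_{j,l}(v_k)-Y_{j,l-1}(v_k)}{p_l},\qquad v_{k+1}=\operatorname{prox}_{\eta\psi}(v_k-\eta d_k).$$

▷ Step 3. Set $w_i=S^{-1}\sum_{k=1}^Sv_k$. If $s_i>1$, replace each $y_j$ by $Y_{j,6}(w_i)$.

The output is $w_I$.

**Remark 3.2** The stages and the control variate follow proximal SVRG [16]. The random level comes from multilevel Monte Carlo [10, 5], which was applied to proximal points in [2]. The bias is controlled through (2.1), as in the theory of inexact oracles [7]. The choice specific to this problem is the table accuracy $1/s_i$, which balances one pass through the $n$ terms against the sampled corrections.

Fix a stage $i$ and put $V=\frac1n\sum_jV_j$. Let $\mathsf E_k$ be the expectation conditional on everything preceding the $k$th draw. Note that $AZ\ge1$, $s_i\le T_i$ and $s_i\le2s_{i-1}$.

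**Lemma 3.3** *At every inner step,*

$$\mathsf E_k[\Delta(v_{k+1})]\le\frac{\|v_k-v^\dagger\|^2-\mathsf E_k\|v_{k+1}-v^\dagger\|^2}{2\eta}+\frac{s_i}{128\,T_i}V(v_k).\tag{3.2}$$

*Proof.* The levels telescope, so $\bar d_k:=\mathsf E_k[d_k]=\frac1n\sum_jY_{j,\Lambda}(v_k)$. By (2.1) and (3.1),

$$\ell^\star(v_k)-\ell^\star(v^\dagger)\le\langle\bar d_k\mid v_k-v^\dagger\rangle+2^{-\Lambda}V(v_k).\tag{3.3}$$

We also have $\|Y_{j,l}(v)-P_jv\|^2\le2^{1-l}V_j(v)$ for all $l\ge-1$. Thus $\|Y_{j,l}(v)-Y_{j,l-1}(v)\|^2\le12\cdot2^{-l}V_j(v)$. Since $\sum_l2^{-l}/p_l=AZ$, we obtain

$$\mathsf E_k\|d_k-\nabla\ell^\star(v_k)\|^2\le2V(v_k)+24AZ\,V(v_k)\le26AZ\,V(v_k).\tag{3.4}$$

Write $e=v_{k+1}-v_k$. The proximal step and the descent lemma give

$$\psi(v_{k+1})-\psi(v^\dagger)\le\langle d_k\mid v^\dagger-v_{k+1}\rangle+\frac{\|v_k-v^\dagger\|^2-\|v_{k+1}-v^\dagger\|^2-\|e\|^2}{2\eta},$$

$$\ell^\star(v_{k+1})-\ell^\star(v_k)\le\langle\nabla\ell^\star(v_k)\mid e\rangle+\|e\|^2/2.$$

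Add these to (3.3). The inner products sum to

$$\langle d_k-\bar d_k\mid v^\dagger-v_k\rangle+\langle\nabla\ell^\star(v_k)-d_k\mid e\rangle.$$

The first has conditional mean zero. Since $\eta\le1/2$, the second together with the terms in $\|e\|^2$ is at most $\eta\|d_k-\nabla\ell^\star(v_k)\|^2$. Now apply (3.4) and $2^{-\Lambda}+26\eta AZ\le s_i/(128T_i)$. □

### 3.2 Convergence properties

**Theorem 3.4** *Suppose that $\kappa<n$. Let $Q_i=\frac1n\sum_j\|y_j-P_jv^\dagger\|^2$, evaluated with the table at the end of stage $i$. Then, for $0\le i\le I$,*

$$\mathsf E[\Delta(w_i)]\le1/T_i\qquad\text{and}\qquad\mathsf E[Q_i]\le9/s_i.$$

*Proof.* Since $T_0\le1$ and $s_0=1$, the case $i=0$ follows from Lemma 2.2(i). Assume both bounds at stage $i-1$.

During stage $i$, Lemma 2.2(ii) gives $V(v)\le1/s_i+2Q_{i-1}+4\Delta(v)$. Hence every random point $v$ satisfies

$$\mathsf E[V(v)]\le37/s_i+4\mathsf E[\Delta(v)].\tag{3.5}$$

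Also $\mathsf E[\Delta(v_0)]\le2/T_i$, so Lemma 2.2(iii) gives $\mathsf E\|v_0-v^\dagger\|^2\le48\kappa/T_i$. Sum (3.2), and use (3.5) and $s_i\le T_i$. This yields

$$\frac{31}{32}\cdot\frac1S\sum_{k=1}^S\mathsf E[\Delta(v_k)]\le\frac{24\kappa}{\eta ST_i}+\frac{37}{128T_i}+\frac1{16ST_i}\le\frac{109}{128T_i}.$$

By convexity, $\mathsf E[\Delta(w_i)]\le1/T_i$.

If $s_i=1$, the table has never changed and $Q_i\le9$. Otherwise (2.1), (3.1) and Lemma 2.2(ii) give $Q_i\le V(w_i)/16+4\Delta(w_i)$, where $V$ refers to the old table. By (3.5), $\mathsf E[Q_i]\le(41/16+4)/s_i\le9/s_i$. □

When $\kappa=n$, a deterministic method will suffice.

**Proposition 3.5** *For any value of $\kappa$, a deterministic algorithm finds $\hat v$ with $\Delta(\hat v)\le1/T$ in $\mathcal O(n\,c(T))$ calls.*

*Proof.* Give $\mathcal G^n$ the squared norm $\frac1n\sum_j\|y_j\|^2$. Apply Lemma 2.3(i) with $t=T$ to

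$$\varphi(\mathbf y)=\frac1n\sum_j\varphi_j(y_j),\qquad R(\mathbf y)=\frac{\|\mathbf y\|^2}2+\psi^\star\Big(-\frac1n\sum_jy_j\Big).$$

One call to $\varphi$ costs $n$ calls to the $\ell_j$. We obtain a point $\mathbf y$ and a model $m(\mathbf y')=\frac1n\sum_jm_j(y_j')$ with affine functions $m_j\le\varphi_j$.

Put $\hat\ell_j=m_j+\|\cdot\|^2/2$, and let $\hat v$ minimize the known function $\hat D=\psi+\frac1n\sum_j\hat\ell_j^\star\ge D$. With $\hat y_j=\nabla\hat\ell_j^\star(\hat v)$, optimality reads $-\frac1n\sum_j\hat y_j\in\partial\psi(\hat v)$. The equality case of Fenchel–Young then gives $\hat D(\hat v)=-(m+R)(\hat{\mathbf y})$. The inequality itself gives $D(v^\dagger)\ge-F(\mathbf y)$. Consequently $\Delta(\hat v)\le F(\mathbf y)-\min(m+R)\le1/T$. □

## 4 Complexity

### 4.1 Upper bound

**Proposition 4.1** *$\mathcal N=\mathcal O(\mathcal C)$.*

*Proof.* If $\kappa=n$, then $s=T$ and $\mathcal C\asymp n\,c(T)$, so Proposition 3.5 applies. Suppose that $\kappa<n$. By Theorem 3.4, it remains to count the calls of Algorithm 3.1.

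An inner step costs $\mathcal O(\sum_lp_lc_l)=\mathcal O(A/Z)$ calls in expectation. Thus Step 2 costs $\mathcal O(\kappa T_iA^2/s_i)$. A table update costs $\mathcal O(n\bar s_i)$. It occurs only when $n=\kappa T_i/s_i$, and $A^2\ge\bar s_i$, so it obeys the same bound.

Put $X_i=\min\{T_i,\sqrt\rho\}/s_i$. In the sum defining $A/\sqrt{\bar s_i}$, the terms with $2^l\bar s_i\le\sqrt\rho$ equal $1$. There are at most $1+\min\{\Lambda,\log_2(\sqrt\rho/\bar s_i)\}=\mathcal O(\log(2+X_i))$ of them. The other terms have the form $((1+\log x)/x)^{1/2}$ along a doubling sequence of numbers $x>1$, and their sum is $\mathcal O(1)$. Stage $i$ therefore costs

$$\mathcal O\Big(\kappa T_i\,\frac{\bar s_i}{s_i}\log^2(2+X_i)\Big).\tag{4.1}$$

Since $T_{i-1}=T_i/2$ and $X_{i-1}\le2X_i$, the first $i$ stages together cost $\mathcal O(\kappa T_i\log^2(2+X_i))$. If $s\le\sqrt\rho$, take $i=I$.

Otherwise, let $i$ be the first stage with $s_i>\sqrt\rho$. Then $\kappa T_i\le2n\sqrt\rho$ and $X_i\le1$, so the first $i$ stages cost $\mathcal O(n\sqrt\rho)$. At most $\log_2(s/\sqrt\rho)$ stages remain, and each costs $\mathcal O(n\sqrt\rho)$ by (4.1). □

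### 4.2 Lower bound

**From now on we normalize by $\nu=1$ and $B=3$**, so that $\varepsilon=9/T$.

The dual solution will encode $M$ random signs. Each function holds some of these signs and releases them in a fixed order, enforced by hidden coordinates private to that function. A sign may be held by many functions. This increases its influence on the solution, while a call still releases at most one sign.

**Definition 4.2** *A design consists of positive integers $M,\tau,u$, a number $b\ge0$, and the following objects, where $J$ is the set of multiples of $u$ in $\{1,\dots,\tau\}$:*

- *numbers $0<\alpha_t<\gamma_t\le1$ for $1\le t\le\tau$;*
- *weights $\omega_t>0$ for $t\in J$;*
- *injections $\iota_j\colon J\to\{1,\dots,M\}$ for $1\le j\le n$.*

*Put $\beta_t=\omega_t+b$ for $t\in J$, $\beta_t=\omega_t=0$ for $t\notin J$, and $\alpha_{\tau+1}=\gamma_{\tau+1}=0$. We require*

$$(\gamma_t-\alpha_t)(\alpha_t-\gamma_t/\rho)>\gamma_{t+1}\alpha_{t+1}+2\beta_t\omega_t\qquad(1\le t\le\tau),\tag{4.2}$$

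$$\sum_{t=1}^\tau(\alpha_t^2+\beta_t^2)\le1,\qquad Mb^2\le1.\tag{4.3}$$

*The load of $i\in\{1,\dots,M\}$ is $\displaystyle\bar\omega_i=\frac1n\sum_{(j,t):\,\iota_j(t)=i}\omega_t$.*

Without its last term, (4.2) has the form of the chain condition of Drori and Taylor [9, Theorem 4]. The extra term makes room for the shared signs.

Fix a design. Let $2\delta>0$ be the smallest difference between the two sides of (4.2), and choose an integer $d\ge144uM/\delta^2$. Set

$$\mathcal G=\mathbb R^M\times\mathbb R^{n\times\tau\times d},$$

with elements $y=(z,\xi)$. Draw signs $\sigma_i\in\{-1,1\}$ and positions $k_{j,t}\in\{1,\dots,d\}$, all independently and uniformly.

For a fixed $j$, abbreviate $\xi_t=\xi_{j,t,k_{j,t}}$ and $\xi_{\tau+1}=0$. Put $\zeta_t=\sigma_{\iota_j(t)}z_{\iota_j(t)}$ for $t\in J$, and $\zeta_t=0$ otherwise. Let $z^{(j)}$ collect the coordinates of $z$ outside $\iota_j(J)$. For $1\le t\le\tau+1$, define the convex functions

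$$\pi_t(y)=\|z^{(j)}\|+\sum_{m<t}\big[\alpha_m(\alpha_m-\xi_m)+\beta_m(\omega_m-\zeta_m)\big]+\gamma_t(\alpha_t-\xi_t)+\sum_{m=t}^\tau\beta_m(|\zeta_m|-\omega_m),$$

$$\chi_{j,t}=\max\{3\|\cdot\|-3,\ \pi_1,\dots,\pi_t\},\qquad\varphi_{j,t}=\Big(1-\frac1\rho\Big)\Big(\chi_{j,t}\,\square\,\frac\rho2\|\cdot\|^2\Big).$$

If $\rho=+\infty$, take $\varphi_{j,t}=\chi_{j,t}$. The hard functions are $\varphi_j=\varphi_{j,\tau+1}$, and we write $\chi_j=\chi_{j,\tau+1}$. The oracle returns the subgradient of least norm.

By (4.3), every subgradient of $\pi_t$ has squared norm at most $3$. Hence $\pi_t$ is $2$-Lipschitz, and the $\varphi_j$ satisfy the conditions of Problem 1.1 with $B=3$. The truncation $\varphi_{j,t}$ involves only the positions $k_{j,m}$ with $m\le t$ and the signs $\sigma_{\iota_j(m)}$ with $m<t$.

Several devices here are known. Random hidden directions and the comparison of proximal points under truncation are used in [15]. A maximum with a norm neutralizes distant queries, as in [8]. Coordinates are hidden within blocks in [18].

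**Lemma 4.3** *Let $v^\dagger=(-b\sigma,0)$. Then the coordinate $z_i$ of $\nabla\ell^\star(v^\dagger)$ equals $\big((1-1/\rho)\bar\omega_i-b/\rho\big)\sigma_i$. Moreover, $|\pi_t(y)|\le2\|y\|+2$ for all $j,t,y$.*

*Proof.* Let $a_j$ have $\xi_t=\alpha_t$ and $\zeta_t=\omega_t$ for all $t$, with all other coordinates zero. Then $\|a_j\|\le1$ and $\pi_t(a_j)=0$ for every $t$. This proves the last assertion and shows that $\chi_j(a_j)=0$.

The subdifferential of $\|z^{(j)}\|$ at $a_j$ is the unit ball in those coordinates. Since $Mb^2\le1$ and $\beta_t=\omega_t+b$ on $J$, we obtain

$$v^\dagger-a_j\in\partial\pi_{\tau+1}(a_j)\subset\partial\chi_j(a_j).$$

At $y=a_j+(v^\dagger-a_j)/\rho$, the function $\varphi_j$ therefore has the subgradient $(1-1/\rho)(v^\dagger-a_j)=v^\dagger-y$. Thus $P_jv^\dagger=(1-1/\rho)a_j+v^\dagger/\rho$. Average over $j$. □

**Lemma 4.4** *For $1\le t\le\tau$, the functions $\varphi_j$ and $\varphi_{j,t}$ coincide on the open set*

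$$U_{j,t}=\{y:\|y\|>6\}\cup\{y:|\xi_m|<\delta\text{ for }t\le m\le\tau\}.$$

*Proof.* Take $y\in U_{j,t}$. Let $p=\operatorname{prox}_{\chi_{j,t}/\rho}(y)$, with $p=y$ if $\rho=+\infty$. Since $\chi_j\ge\chi_{j,t}$, it suffices to prove that $\chi_j(p)=\chi_{j,t}(p)$.

If $\|y\|>6$, then $\|p\|\ge\|y\|-3/\rho>5$. By Lemma 4.3, both functions equal $3\|p\|-3$ at $p$.

Otherwise $|\xi_m(y)|<\delta$ for $m\ge t$, and we claim that

$$\xi_t(p)\le\delta+\gamma_t/\rho,\qquad|\xi_m(p)|\le\delta\quad(m>t).\tag{4.4}$$

This is immediate if $\rho=+\infty$. If $\rho<+\infty$, the vector $\rho(y-p)$ is a convex combination of subgradients of the pieces of $\chi_{j,t}$ active at $p$. The norm piece is inactive at $0$, since $\pi_1(0)\ge-2$. Its contribution is therefore $\rho\mu p$ for some $\mu\ge0$. The pieces $\pi_1,\dots,\pi_t$ do not depend on $\xi_m$ for $m>t$, and their derivatives in $\xi_t$ lie in $\{0,-\gamma_t\}$. Hence

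$$(1+\mu)\xi_m(p)=\xi_m(y)\quad(m>t),\qquad(1+\mu)\xi_t(p)\le\xi_t(y)+\gamma_t/\rho,$$

which proves (4.4).

For $t\le m\le\tau$, we have the identity

$$\pi_m-\pi_{m+1}=(\gamma_m-\alpha_m)(\alpha_m-\xi_m)-\gamma_{m+1}(\alpha_{m+1}-\xi_{m+1})+\beta_m(|\zeta_m|+\zeta_m-2\omega_m).$$

By (4.4), its value at $p$ is at least

$$(\gamma_m-\alpha_m)(\alpha_m-\gamma_m/\rho)-\gamma_{m+1}\alpha_{m+1}-2\beta_m\omega_m-2\delta\ge0.$$

Thus no omitted piece exceeds $\pi_t(p)$. □

**Lemma 4.5** *Suppose that an algorithm makes at most $uM/16$ expected calls on each instance of a design, and outputs $(\hat z,\hat\xi)$. With probability at least $1/4$ over the instance and the seed, at least $M/4$ indices satisfy $\sigma_i\hat z_i\ge0$.*

*Proof.* Consider a simulated run with the same seed, in which the $t$th call to index $j$ is answered using $\varphi_{j,\min\{t,\tau+1\}}$ in place of $\varphi_j$. Once that query has been chosen, disclose $k_{j,t}$ if $t\le\tau$, and disclose $\sigma_{\iota_j(t)}$ if $t\in J$. Allow at most $\lfloor uM/2\rfloor$ calls, and output $0$ if the algorithm asks for more.

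Each simulated answer is determined by the query and the disclosed variables. Conditional on the seed and the disclosures so far, the undisclosed variables thus remain independent and uniform.

A query of norm at most $6$ has at most $36/\delta^2$ coordinates of magnitude at least $\delta$. When the $t$th query to $j$ is chosen, the positions $k_{j,m}$ with $m\ge t$ are undisclosed. For $t\le\tau$, this query therefore lies outside $U_{j,t}$ with probability at most $36/(\delta^2d)$. By the choice of $d$, the probability that this ever happens is at most $1/8$. If it never happens, Lemma 4.4 shows that all simulated answers are true answers.

By Markov's inequality, the true run makes more than $uM/2$ calls with probability at most $1/8$. The two outputs hence agree with probability at least $3/4$.

The simulation discloses at most $M/2$ signs, and its output is conditionally independent of the others. By symmetry, with probability at least $1/2$, at least half of the undisclosed signs satisfy $\sigma_i\hat z_i\ge0$ for the simulated output. Subtracting $1/4$ proves the claim. □

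The next design is the source of the squared logarithm. It averages cyclic shifts of the harmonic sequence, as in the classical proof that weak $\ell^1$ is not normable.

**Example 4.6** Let $q,r,n'$ be positive integers with $r\le n'\le n$. Put $M=n'q$, $\tau=rq$ and $u=1$. Suppose that

$$\tau\le\sqrt\rho/8,\qquad0\le b\le1/(16\tau),\qquad Mb^2\le1.\tag{4.5}$$

Define

$$\gamma_t=1,\qquad\alpha_t=\frac1{8t},\qquad\omega_t=\frac1{16t},\qquad\iota_j(t)\equiv jq+t\pmod M.$$

The maps $\iota_j$ are injective because $\tau\le M$. We have $\beta_t\le\alpha_t$, $1/\rho\le\alpha_t^2$ and $\alpha_t-\alpha_{t+1}\ge4\alpha_t^2$. The left side of (4.2) is thus at least $\alpha_t-2\alpha_t^2$, and its right side is at most $\alpha_t-3\alpha_t^2$. Since $2\sum_t\alpha_t^2<1$, condition (4.3) also holds. Hence this is a design.

Fix $i$ and $1\le m\le r$. Exactly one integer $t\in\,](m-1)q,mq]$ is congruent to $i$ modulo $q$. For this $t$, the equation $\iota_j(t)=i$ holds on a full residue class of $j$ modulo $n'$, which contains at least $n/(2n')$ indices. Consequently,

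$$\bar\omega_i\ge\frac1{2n'}\sum_{m=1}^r\frac1{16mq}=\frac{H_r}{32M}.\tag{4.6}$$

We can now prove the main result.

**Theorem 4.7** *For all $n\ge1$, $\theta\in[0,\nu]$, $\rho\in[64,+\infty]$ and $T\ge T_*$, the complexity of Problem 1.1 satisfies $\mathcal N\asymp\mathcal C$, with $\mathcal C$ given by (1.2). The lower bound already holds for $\mathcal H=\{0\}$ and a finite-dimensional space $\mathcal G$ whose dimension depends on the parameters.*

*Proof.* By Proposition 4.1, only the lower bound remains. Set

$$\bar\kappa=\min\{\kappa,T/160\},\qquad W=\bar\kappa T/1440.$$

Then $1\le\bar\kappa\le\kappa$ and $W\asymp\kappa T$.

*Reduction to a design.* We first show that $\mathcal N\ge uM/16$ whenever a design satisfies

$$b=\frac{\bar\kappa}{3\sqrt{WM}},\qquad\bar\omega_i\ge\frac1{\sqrt{WM}}\quad(1\le i\le M).\tag{4.7}$$

For this value of $b$, the requirement $Mb^2=160\bar\kappa/T\le1$ is automatic.

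Put $\theta_i=(1-1/\rho)\bar\omega_i/b-1/\rho$. Since $\bar\omega_i/b\ge3/\bar\kappa$, we have $\theta_i+1/\rho\ge2/\bar\kappa$, and hence $\theta_i\ge1/\bar\kappa\ge\theta$. Take

$$\mathcal H=\{0\},\qquad f=h=0,\qquad g(z,\xi)=\sum_{i=1}^M\frac{z_i^2}{2\theta_i}.$$

Then $\psi(z,\xi)$ equals $\frac12\sum_i\theta_iz_i^2$ if $\xi=0$, and $+\infty$ otherwise. It is $\theta$-strongly convex and does not depend on the hidden variables.

By Lemma 4.3, $-\nabla\ell^\star(v^\dagger)\in\partial\psi(v^\dagger)$, so $v^\dagger=(-b\sigma,0)$ minimizes $D$. Since $D$ is $(2/\bar\kappa)$-strongly convex, $\Delta(v)\ge\|v-v^\dagger\|^2/\bar\kappa$. Every index with $\sigma_i\hat z_i\ge0$ contributes at least $b^2$ to $\|\hat v-v^\dagger\|^2$. By Lemma 4.5, an algorithm with at most $uM/16$ expected calls has, on some instance,

$$\mathsf E[\Delta(\hat v)]\ge\frac{Mb^2}{16\bar\kappa}=\frac{10}T>\varepsilon.$$

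This proves the reduction. It remains to choose the design.

*Case 1: $W<25n\sqrt\rho$.* Put

$$X=\frac{\min\{T,\sqrt\rho\}}s,\qquad r=\max\big\{1,\lfloor(X/T_*)^{1/3}\rfloor\big\},\qquad\bar M=\frac{WH_r^2}{1024}.$$

Since $X\le\min\{T,n/\kappa\}$, we have $r^3\le\min\{T/T_*,n/\kappa\}$. It follows that $\bar\kappa r^3\le n$ and $\bar\kappa r^3\le W/2048\le\bar M/2$. Use Example 4.6 with

$$n'=\min\{n,\lfloor\bar M\rfloor\},\qquad q=\max\{1,\lfloor\bar M/n\rfloor\},$$

and with $b$ as in (4.7). Then $r\le\bar\kappa r^3\le n'$ and $\bar M/2\le M\le\bar M$.

We check (4.5). If $r=1$, then $\tau=q\le\max\{1,25\sqrt\rho/1024\}\le\sqrt\rho/8$. If $r\ge2$, then $H_r\le r$ and $W\le ns$ give $q\le r^2s$, so that $\tau\le r^3s\le\sqrt\rho/T_*$. Next, $M\le\bar M$ gives

$$\frac1{\sqrt{WM}}\le\frac{H_r}{32M}.\tag{4.8}$$

Hence $b\le\bar\kappa H_r/(96n'q)\le1/(96\tau)$, and (4.5) holds. The load condition in (4.7) follows from (4.6) and (4.8). Therefore

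$$\mathcal N\ge\bar M/32=\Omega\big(\kappa T\log^2(2+X)\big).$$

If $s\le\sqrt\rho$, this is the desired bound. If $s>\sqrt\rho$, then $n\sqrt\rho<ns=\kappa T=\mathcal O(W)=\mathcal O(n\sqrt\rho)$. Thus $\mathcal C\asymp\kappa T$, and the bound again suffices.

*Case 2: $W\ge25n\sqrt\rho$.* Here $\rho<+\infty$ and $\sqrt\rho<s\asymp W/n$. Put $x=\rho^{-1/2}\le1/8$ and

$$M=n,\qquad u=\tau=\Big\lfloor\frac{\sqrt\rho}5\log\frac W{9n\sqrt\rho}\Big\rfloor\ge1.$$

Then $J=\{\tau\}$. Define

$$\iota_j(\tau)=j,\qquad\gamma_t=(1-x)^{2t},\qquad\alpha_t=x\gamma_t,\qquad\omega_\tau=\sqrt{n/W}.$$

Condition (4.7) holds with $b=\bar\kappa\omega_\tau/(3n)\le\omega_\tau/3$. Since $(1-x)^4\ge e^{-5x}$, the choice of $\tau$ gives $\omega_\tau^2\le x\gamma_\tau^2/9$.

The left side of (4.2) equals $x(1-x)^2\gamma_t^2$. Its right side equals $x(1-x)^4\gamma_t^2$ for $t<\tau$, and is at most $8x\gamma_\tau^2/27$ for $t=\tau$. So (4.2) holds. Also $\sum_t\alpha_t^2\le x$ and $\beta_\tau^2\le x$, which gives (4.3). We conclude that

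$$\mathcal N\ge n\tau/16=\Omega\big(n\sqrt\rho\log(2+s/\sqrt\rho)\big).\qquad\square$$

### 4.3 Consequences

The following statements are given for general $\nu$ and $B$.

**Corollary 4.8** *Under the assumptions of Theorem 4.7, the following hold.*

(i) *If $\rho<+\infty$ and $T\ge n^2\rho$, then $\mathcal N\asymp n\sqrt\rho\log T$ for every $\theta$, and a deterministic algorithm attains this order.*

(ii) *If $\rho=+\infty$ and $T\ge n$, then $\mathcal N\asymp\kappa T\log^2(2+n/\kappa)$ with $\kappa=\min\{n,\nu/\theta\}$.*

(iii) *If $\rho=+\infty$, $\theta=0$ and $n\ge T^2$, then $\mathcal N\asymp T^2\log^2T$.*

*Proof.* In (i), $\sqrt T\le s/\sqrt\rho\le T$, and Proposition 3.5 provides the algorithm. In (ii), $s=\kappa T/n$. In (iii), $\kappa=T$ and $s=1$. Substitute in (1.2). □

**Remark 4.9** On the hard instances, $\mathcal H=\{0\}$ and $K(0,v)=-D(v)$. The Lagrangian difference $K(x,v^\dagger)-K(x^\dagger,v)$, the duality gap, and the smoothed gap centered at the solution then all equal $\Delta(v)$. The lower bound thus applies to each of these criteria from [14]. On the same instances, proximal SVRG [16] needs only $\mathcal O((n+\kappa)\log T)$ evaluations of the $\nabla\ell_j^\star$. The extra factor $\sqrt\rho$ in Corollary 4.8(i), and the loss of linear convergence in (ii), are therefore due to the oracle.

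**Corollary 4.10** *Let $0<\varepsilon_1\le\varepsilon_2\le\nu B/768$. Suppose that, for every $B$-Lipschitz convex function $\varphi$ on every Euclidean space, a randomized procedure makes at most $N$ expected calls to $\varphi$ and returns $Y$ with*

$$\|\mathsf E[Y]-\operatorname{prox}_{\nu\varphi}(0)\|\le\varepsilon_1,\qquad\mathsf E\|Y-\operatorname{prox}_{\nu\varphi}(0)\|^2\le\varepsilon_2^2.$$

*Then*

$$N=\Omega\Big(\frac{\nu^2B^2}{\varepsilon_2^2}\log^2\Big(2+\frac{\varepsilon_2}{\varepsilon_1}\Big)\Big).$$

*In particular, no unbiased estimator has both its variance and its expected number of calls bounded uniformly over this class.*

*Proof.* Normalize to $\nu=1$ and $B=3$, so that $\varepsilon_2\le2^{-8}$. Put $n=\lceil\varepsilon_2^2/\varepsilon_1^2\rceil$. Use Example 4.6 with

$$\rho=+\infty,\qquad b=0,\qquad r=n'=n,\qquad q=\lfloor H_n^2/(2^{16}\varepsilon_2^2)\rfloor\ge1.$$

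Run the procedure independently on $\varphi_1,\dots,\varphi_n$, and let $\bar Y$ be the mean of the outputs. On every instance,

$$\mathsf E\|\bar Y-\nabla\ell^\star(0)\|^2\le\varepsilon_1^2+\varepsilon_2^2/n\le3\varepsilon_2^2/n.$$

Suppose that $N\le q/16$. The total expected number of calls is then at most $M/16$, so Lemma 4.5 applies to the output $-\bar Y$. By Lemma 4.3, the coordinate $z_i$ of $\nabla\ell^\star(0)$ is $\sigma_i\bar\omega_i$. By (4.6), the mean square error on some instance is at least

$$\frac M{16}\Big(\frac{H_n}{32M}\Big)^2=\frac{H_n^2}{2^{14}nq}\ge\frac{4\varepsilon_2^2}n.$$

This is a contradiction. Hence $N>q/16$, which is the stated bound.

For the last assertion, average a fixed number of independent copies to reach $\varepsilon_2\le\nu B/768$, and let $\varepsilon_1\to0$. □

## 5 Conclusion

For Problem 1.1 with $T\ge T_*$, formula (1.2) gives the randomized first-order complexity in the functions $\ell_j$, including its logarithmic factors. For smooth terms at high accuracy, querying all terms at every iteration is optimal. For nonsmooth terms with $\kappa<n$, multilevel sampling around a coarse table is optimal, and its squared logarithm cannot be removed. The upper bounds treat operations on the known function $\psi$ as free, and the lower bounds use a dimension that grows with the parameters. We have not addressed the complexity in a fixed dimension, or the case where calls to $L$ and $\nabla h$ are charged as well.
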